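# Recycled Infiltrators: A Lower Bound for the Miner's Dilemma without Verified Miners

Claude

*Autonomous unpublished manuscript*

**Abstract.** Open mining pools can profit by infiltrating one another with miners that withhold blocks. Eyal's analysis of this game assumes that each pool attacks only with miners it knows to be loyal. Under that assumption two pools waste at most half of the mining power, and the symmetric equilibrium of many identical pools wastes almost none.

We show that these guarantees depend on the assumption. In our game a pool cannot tell its members apart, so it attacks with a random sample of them, infiltrators included. As in the original game, there are no fees and blocks found for a victim are discarded.

Let the pools hold a fraction $M<1$ of the power, and let $\theta_*\in(0,1)$ solve $\theta_*^2(1-M+M\theta_*)=1-M$. For any number of pools of any sizes, every pure equilibrium pays all pools the same rate per unit of power, below the honest rate. It wastes at least $M(1-\theta_*)$ minus the size of the largest pool. If the pools hold 90% of the power and none holds more than 1%, over 48% is wasted.

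We construct equilibria that attain the bound in the limit of small pools. The limiting pure price of stability grows as $(1-M)^{-1/3}$ when $M\to1$.

## I. Introduction

A proof-of-work currency such as Bitcoin [1] is only as secure as the mining power that actually produces blocks. Most of that power is organized in pools, which pay their members for partial proofs of work. A member can collect this pay while discarding every block it finds [2].

Eyal [3] showed that pools have an incentive to do this to one another. In his *pool game*, each pool decides how many miners to send into each rival. Universal honesty is never an equilibrium, and the resulting mutual attack is known as the miner's dilemma.

The known results on this game also limit the damage. For two pools, Alkalay-Houlihan and Shah [4] bounded the ratio of total to productive power at equilibrium by 3. Wang and Chen [5] proved the tight bound of 2 and conjectured it for any number of pools. For $p$ identical pools, Eyal's equilibrium wastes only an $O(1/p)$ fraction of the power. This suggests that the dilemma fades once pools are small.

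All of these results assume that a pool draws its infiltrators from its own miners. But the attack works because a pool cannot distinguish its own miners from those planted by a rival. A pool that diverts some of its registered members therefore diverts some infiltrators too. Eyal calls this *recycling*, and excludes it by requiring a sufficient supply of verified miners.

We remove this requirement. We review the original game in Section II and define the *recycling game* in Section III. The change removes the main brake on attacks. A verified infiltrator costs its pool a fully productive miner, and earns only the diluted pay of an attacked pool. A random sample of members is already diluted, so it becomes cheaper as attacks spread.

In Section IV we express the equilibrium conditions through the covariances of the pools' incomes from a random block. In Section V we prove that these covariances are nonnegative at every pure equilibrium, and derive the lower bound. Section VI constructs matching equilibria, as well as equilibria that waste nearly all pooled power.

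Eyal's reason for excluding recycling is that a recycled miner may be sent back to its home pool and mine honestly there. In Section VII we solve the game for identical pools with and without this behavior. With many pools, the equilibrium we find with it wastes even more.

Our results concern pure equilibria, with no fees and with some mining power outside the pools. The contributions are:

1. For any pool sizes, every equilibrium of the recycling game gives all pools the same revenue density, which is less than 1. Even a majority pool loses.
2. Every equilibrium wastes at least $M(1-\theta_*)$ minus the size of the largest pool.
3. For identical pools, and for sufficiently small pools of arbitrary relative sizes, some equilibrium wastes at most $M(1-\theta_*)$. The lower bound is therefore asymptotically tight.
4. The supremum of the price of anarchy over pool sizes is $1/(1-M)$, even among arbitrarily small pools.
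5. If miners sent back home mine honestly, identical pools still have an equilibrium whose waste does not vanish as their number grows.

Section VIII covers implications and limitations, Section IX covers earlier work, and Section X concludes.

## II. Preliminaries: The Pool Game

There are $p\ge2$ open pools. The miners loyal to pool $i$ have power $m_i>0$, and the total power in the system is 1. Write

$$M=\sum_{i=1}^p m_i,\qquad m_0=1-M,\qquad \mu_i=m_i/M,\qquad \mu=\max_i\mu_i .$$

We assume throughout that $m_0>0$. This outside power mines honestly and cannot be infiltrated. Sums run over the pools unless stated otherwise.

### A. Revenue

Let $x_{ij}$ be the power with which pool $i$ infiltrates pool $j$. The power *registered* at pool $i$ is $T_i=m_i+\sum_jx_{ji}$. Let $e_i$ be the power that produces blocks for pool $i$, and let $E=m_0+\sum_ie_i$. The *waste* is $1-E$.

Difficulty adjustment keeps the total revenue at 1, and each pool divides its income evenly over its registered power. The *revenue densities* $r_i$ therefore satisfy

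$$T_ir_i=\frac{e_i}{E}+\sum_jx_{ij}r_j. \tag{1}$$

Pool $i$ maximizes $r_i$. Without attacks, every density is 1.

Following [4], we measure efficiency by productive power. The *price of anarchy* is the supremum of $1/E$ over pure equilibria, and the *price of stability* is the infimum.

### B. Verified Miners

In Eyal's game all infiltrators are loyal to their sender, so $e_i=m_i-\sum_jx_{ij}$. For pools of equal size $m=M/p$, his symmetric equilibrium [3] can be written as

$$x_{ij}=\frac{2m^2}{p-m+\sqrt{(p-m)^2-4m^2(p-1)^2p}} .$$

Its waste is $p(p-1)x_{ij}\le 2M^2/p$. We use this formula only for comparison.

## III. Model

### A. The Recycling Game

Pool $i$ chooses numbers $P_{ij}\ge0$ with $P_{ii}=0$ and

$$s_i=1-\sum_jP_{ij}\ge0 .$$

It gives its own tasks to a fraction $s_i$ of its registered power. It gives tasks fetched from pool $j$ to a fraction $P_{ij}$. For those tasks it passes on the partial proofs, collects the pay, and discards the full proofs. The assignment is independent of loyalty, which the pool cannot observe.

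Only loyal miners deliver blocks, so

$$x_{ij}=T_iP_{ij},\qquad e_i=m_is_i .$$

Revenue is still given by (1).

A unit of power thus performs a random walk from its home pool. At pool $i$ it moves to $j$ with probability $P_{ij}$ and stops with probability $s_i$. The pool where it stops issues its task.

We consider profiles in which every walk stops with probability 1. Then $G=(I-P)^{-1}$ exists, $G_{ik}$ is the expected number of visits to $k$ starting from $i$, and $T_k=\sum_im_iG_{ik}$. This condition is preserved by small changes of strategy. A unilateral change that violates it places the deviator in a closed set of pools that issue no tasks, where it earns nothing.

An *equilibrium* is such a profile in which no pool can raise its density by changing its row of $P$. A profile is *active* if $s_i>0$ for every $i$.

### B. Purity and Yield

The *purity* of pool $i$ is $\theta_i=m_i/T_i$. The *yield* of the pools is $\theta=\sum_ie_i/M$. Thus $E=m_0+M\theta$, and the waste is $M(1-\theta)$. The outside miners receive a share $\sigma=m_0/E$ of the revenue.

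Let $q_i=Er_i$. Equation (1) becomes

$$q_i=s_i\theta_i+\sum_jP_{ij}q_j. \tag{2}$$

So $q_i$ is the expected purity of the pool at which a walk from $i$ stops. In particular $q_i>0$.

**Definition 1 (Critical yield).** The critical yield $\theta_*$ is the unique root in $(0,1)$ of
$$\theta_*^2\,(m_0+M\theta_*)=m_0 .$$

## IV. General Analysis

### A. Dividing a Block

Let $Z_{ik}=G_{ik}/T_k$. Solving (2) gives

$$q_i=\sum_ke_kZ_{ik},\qquad \sum_im_iZ_{ik}=1. \tag{3}$$

Thus $Z_{ik}$ is what a unit of pool $i$'s power eventually receives from a block of pool $k$. From $G=I+PG$ we also have

$$Z_{ik}=\frac{\delta_{ik}}{T_k}+\sum_jP_{ij}Z_{jk},\qquad m_kZ_{kk}\ge\theta_k. \tag{4}$$

Fix a pool $i$. Let $h_j$ be the probability that a walk from $j$ visits $i$, with $h_i=1$. Let $G^0_{jk}$ be the expected number of visits to $k$ that this walk makes before visiting $i$. Set

$$H=\sum_jm_jh_j,\qquad T_k^0=\sum_jm_jG^0_{jk}.$$

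None of these quantities depends on the strategy of pool $i$. Define $a_i=Z_{ii}-r_i$.

**Lemma 1 (Best responses).** *We have $Z_{ii}=1/H$, $\;Z_{ii}-Z_{ik}=T^0_k/(HT_k)$, and*

$$a_i=\frac{N}{HE}>0,\qquad\text{where}\quad N=m_0+\sum_{k\ne i}e_k\frac{T_k^0}{T_k}. \tag{5}$$

*Hence pool $i$ maximizes $r_i$ exactly when it minimizes $a_i$, or equivalently $N/E$.*

*Proof.* Splitting each walk at its first visit to $i$ gives $T_k=T^0_k+HG_{ik}$, with $T^0_i=0$. This yields the first two identities. By (3), $Ea_i=m_0Z_{ii}+\sum_ke_k(Z_{ii}-Z_{ik})$, which gives (5). ∎

Equation (3) and Lemma 1 hold for any nonnegative values of the $e_k$ in (1). This shows why recycling is tempting. With all rates $x_{jk}$ fixed, $\partial r_i/\partial e_i=a_i/E>0$. Replacing verified infiltrators by a random sample raises $e_i$ from $m_i-\sum_jx_{ij}$ to $m_i-\theta_i\sum_jx_{ij}$. A pool that both attacks and is attacked strictly gains from the replacement.

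### B. Covariances

Define

$$K_{ij}=\sum_ke_kZ_{ik}Z_{jk},\qquad C_{ij}=K_{ij}-\frac{q_iq_j}{E}=\sum_ke_kZ_{jk}(Z_{ik}-r_i).$$

Draw a random published block. It belongs to pool $k$ with probability $e_k/E$. Otherwise it belongs to the outside miners and pays the pools nothing. Then $C/E$ is the covariance matrix of the pools' per-unit incomes from this block. In particular $C$ is symmetric, and $C_{ii}\ge e_ia_i^2\ge0$.

Equations (3) and (4) give, for all $i$ and $k$,

$$\sum_jm_jC_{ij}=\sigma q_i, \tag{6}$$

$$C_{ik}-\sum_jP_{kj}C_{ij}=s_k\theta_k\,(Z_{ik}-r_i). \tag{7}$$

**Lemma 2 (First-order conditions).** *At an equilibrium there are numbers $t_i\ge\theta_i$, with $t_i=\theta_i$ when $s_i>0$, such that for all $j\ne i$,*

$$C_{ij}\ge a_i(q_j-t_i),\quad\text{with equality if }P_{ij}>0. \tag{8}$$

*Moreover,*

$$a_i(q_i-t_i)=\sum_jP_{ij}C_{ij}. \tag{9}$$

*Proof.* Let $\partial$ denote the derivative with respect to $P_{ij}$. We have $\partial G_{lk}=G_{li}G_{jk}$, and so $\partial T_k=T_iG_{jk}$. Hence

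$$\partial Z_{ik}=T_iZ_{jk}(Z_{ii}-Z_{ik}). \tag{10}$$

Also $\partial e_i=\partial E=-m_i$. Therefore

$$E\,\partial r_i=T_i(Z_{ii}q_j-K_{ij})-m_ia_i=T_i\big[a_i(q_j-\theta_i)-C_{ij}\big].$$

At a maximum over the simplex there is a multiplier $\lambda_i\ge0$, which is zero if $s_i>0$. The bracket is at most $\lambda_i$ for every $j\neq i$, with equality if $P_{ij}>0$. Setting $t_i=\theta_i+\lambda_i/a_i$ gives (8).

Since $s_it_i=s_i\theta_i$, equation (2) gives $q_i-t_i=\sum_jP_{ij}(q_j-t_i)$. The equality case of (8) now gives (9). ∎

## V. The Lower Bound

Throughout this section $P$ is an equilibrium, and the pool sizes are arbitrary.

### A. Incomes Are Not Negatively Correlated

**Lemma 3.** *For all $i$ and $j$, we have $C_{ij}\ge0$ and $q_i\ge t_i\ge\theta_i$.*

*Proof.* Suppose that $c=\min_{i\ne j}C_{ij}$ is negative. We claim that $a_i(q_i-t_i)>c$ for every $i$. If $s_i>0$, the right side of (9) is at least $(1-s_i)c>c$. If $s_i=0$, it equals $C_{ii}\ge0$, by (7) with $k=i$.

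Take $i\ne j$ with $C_{ij}=c$, and apply (8) in both directions:

$$\frac c{a_i}+\frac c{a_j}\ \ge\ (q_j-t_i)+(q_i-t_j)\ =\ (q_i-t_i)+(q_j-t_j)\ >\ \frac c{a_i}+\frac c{a_j}.$$

This is a contradiction, so $C$ has no negative entry. Then $q_i\ge t_i$ by (9). ∎

### B. All Pools Pay the Same

**Lemma 4.** *We have $q_i=\theta$ for all $i$, and $\theta_i=\theta$ whenever $s_i>0$.*

*Proof.* Let $\bar q=\max_iq_i$. Let $S$ be the set of pools that attain it, and let $A$ be the set of the remaining pools.

For $i\in S$, equation (2) expresses $\bar q$ as an average of numbers that are at most $\bar q$, by Lemma 3. So pool $i$ forwards only to pools in $S$, and $\theta_i=\bar q$ if $s_i>0$. In particular $Z_{ik}=0$ for $i\in S$ and $k\in A$. Since $\sum_im_iq_i=M\theta$ by (3), it suffices to prove that $A$ is empty.

Suppose it is not. Then $W=\sum_{k\in A}e_k$ is positive. Otherwise every walk would stop at a pool of purity $\bar q$, and every $q_j$ would equal $\bar q$. For $j\in A$ define

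$$z_j=r_j+a_j(1-t_j/\bar q),$$

which is positive because $t_j\le q_j<\bar q$. We derive two incompatible bounds on $\sum_{j\in A}m_jz_j$.

Fix $j\in A$, and for each pool $l$ let

$$f(l)=K_{jl}-z_jq_l=\sum_ke_kZ_{lk}(Z_{jk}-z_j).$$

Substituting the definition of $z_j$ gives

$$f(l)=\big[C_{jl}-a_j(q_l-t_j)\big]-a_jt_j(1-q_l/\bar q).$$

By (8), $f(l)\ge0$ if $l\in S$, and $f(l)\le0$ if $P_{jl}>0$.

*Upper bound.* Fix $i\in S$. For $k\in S$ with $e_k>0$, equations (3) and (4) give $\sum_{j\in A}m_jZ_{jk}\le1-\theta_k=1-\bar q$. Using $f(i)\ge0$ for each $j\in A$,

$$\bar q\sum_{j\in A}m_jz_j\le\sum_{j\in A}m_jK_{ji}=\sum_{k\in S}e_kZ_{ik}\sum_{j\in A}m_jZ_{jk}\le\bar q\,(1-\bar q).$$

Hence $\sum_{j\in A}m_jz_j\le1-\bar q$.

*Lower bound.* Let $\eta_{li}$ be the probability that $i$ is the first pool of $S$ visited by a walk from $l$. For $k\in S$ we have $Z_{lk}=\sum_{i\in S}\eta_{li}Z_{ik}$. The terms of $f(l)$ with $k\in S$ therefore sum to $\sum_{i\in S}\eta_{li}f(i)\ge0$. Consequently, whenever $P_{jl}>0$,

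$$\sum_{k\in A}e_kZ_{lk}(Z_{jk}-z_j)\le0 .$$

Multiply by $P_{jl}$ and sum over $l$. Write $Y_{jk}=\sum_lP_{jl}Z_{lk}=Z_{jk}-\delta_{jk}/T_k$. Since $0\le Y_{jk}\le Z_{jk}$ and $(Y_{jk}-z_j)^2\ge0$, we get

$$0\ \ge\ \sum_{k\in A}e_kY_{jk}(Y_{jk}-z_j)\ \ge\ z_j\sum_{k\in A}e_k(Y_{jk}-z_j).$$

Thus $Wz_j\ge\sum_{k\in A}e_kY_{jk}$. For $k\in A$ we have $\sum_{j\in A}m_jY_{jk}=1-\theta_k$, and $\theta_k\le q_k<\bar q$. Summing over $j\in A$ with weights $m_j$ gives $\sum_{j\in A}m_jz_j>1-\bar q$. This contradicts the upper bound. ∎

### C. Waste

**Theorem 1 (Lower bound).** *Let $p\ge2$ and $m_0>0$. At every equilibrium of the recycling game, all pools have the same revenue density, this density is less than 1, and*

$$\theta\le\theta_*+\mu .$$

*Equivalently, the waste is at least $M(1-\theta_*)-\max_{1\le i\le p}m_i$.*

*Proof.* By Lemma 4, every density equals $\theta/(m_0+M\theta)$. This is less than 1 unless $\theta=1$, which means $P=0$. But at $P=0$ we have $C_{12}=-1$, contrary to Lemma 3.

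Consider a pool with $s_i>0$. Then $q_i=t_i=\theta$, so (9) gives $\sum_jP_{ij}C_{ij}=0$. Equation (7) with $k=i$ then gives

$$C_{ii}=s_i\theta a_i. \tag{11}$$

By (6) and Lemma 3, $m_iC_{ii}\le\sigma\theta$. Hence

$$s_i\,m_ia_i\le\sigma. \tag{12}$$

By (4), $m_ia_i\ge\theta-m_ir_i=\theta-\mu_i(1-\sigma)\ge\theta-\mu$. So $s_i(\theta-\mu)\le\sigma$, and this holds trivially when $s_i=0$ as well. Averaging with weights $\mu_i$ gives $\theta(\theta-\mu)\le\sigma$, that is,

$$\theta(\theta-\mu)(m_0+M\theta)\le m_0 .$$

If $\theta>\theta_*+\mu$, the left side would exceed $\theta_*^2(m_0+M\theta_*)=m_0$. ∎

For active equilibria the bound has a converse.

**Theorem 2 (Active equilibria).** *At every active equilibrium, $C$ is diagonal, at least one of any two pools attacks the other, and*

$$\theta_*\le\theta\le\theta_*+\mu .$$

*Proof.* Let $D=\operatorname{diag}(e_k/T_k^2)$, whose diagonal is positive, and let $\mathbf m=(m_1,\dots,m_p)^\top$. Then $K=GDG^\top$, $\;K\mathbf m=\mathbf q$, and $\mathbf q^\top\mathbf m=E-m_0$. Multiplying out shows that $C=K-\mathbf q\mathbf q^\top/E$ has the positive definite inverse

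$$B=(I-P)^\top D^{-1}(I-P)+\mathbf m\mathbf m^\top/m_0 .$$

Let $i\ne j$. If $P_{ij}+P_{ji}>0$, then $C_{ij}=0$ by (8) and Lemma 4. Otherwise

$$B_{ij}=\sum_l\frac{P_{li}P_{lj}}{D_{ll}}+\frac{m_im_j}{m_0}>0 .$$

So $C_{ij}B_{ij}\ge0$, strictly if $C_{ij}\neq0$. Now $\sum_jC_{ij}B_{ij}=1$, while $C_{ii}B_{ii}\ge1$ by the Cauchy–Schwarz inequality. Hence $C$ is diagonal. Then $B$ is diagonal too, so $P_{ij}+P_{ji}>0$ for every pair.

Since $C$ is diagonal, (12) holds with equality. From (11) and $C_{ii}\ge e_ia_i^2$ we get $m_ia_i\le\theta$. Therefore $s_i\theta\ge\sigma$. Averaging with weights $\mu_i$ gives $\theta^2\ge\sigma$, which means $\theta\ge\theta_*$. The other inequality is Theorem 1. ∎

## VI. Matching Equilibria

We now show that active equilibria exist whenever the pools are small enough. We first give a test that rules out all deviations, large as well as small.

### A. A Sufficient Condition

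**Lemma 5.** *An active profile is an equilibrium if all purities are equal, $C$ is diagonal, and*

$$P_{ki}(E-e_i)\le s_km_i\qquad\text{for all }k\ne i. \tag{13}$$

*Proof.* By (2) and (3), the common purity is the yield $\theta$. Fix a pool $i$. Define a probability vector on $\{0,1,\dots,p\}\setminus\{i\}$ by

$$\nu_0=\frac{m_0Z_{ii}}{Ea_i},\qquad \nu_k=\frac{e_k(Z_{ii}-Z_{ik})}{Ea_i},$$

and write $\langle\cdot\rangle$ for the mean under $\nu$.

Since $C$ is diagonal, (7) gives $C_{ii}=s_i\theta a_i$, and $r_i-Z_{ik}=a_iP_{ki}s_i/s_k$ for each pool $k\ne i$. With $Q_k=m_kP_{ki}/m_i$, it follows that

$$\nu_k=(e_k+e_iQ_k)/E .$$

Condition (13) says exactly that $Q_k\le\nu_k$.

Let pool $i$ deviate, and mark the new values with primes. Put $u_k=T_k'/T_k-1>-1$ for each pool, and $u_0=0$. Recall that $T_k=m_k/\theta$. The equation $T_i=m_i+\sum_kT_kP_{ki}$ holds before and after the deviation, so

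$$u_i=\sum_{k\ne i}Q_ku_k .$$

Every walk stops, so $\sum_ks_kT_k=M$ also holds before and after. This gives $e_i'(1+u_i)=e_i-\sum_{k\ne i}e_ku_k$, and hence $(e_i-e_i')(1+u_i)=E\langle u\rangle$. Let $g(u)=u/(1+u)$. Using (5) for the second identity,

$$\frac{E'}E=1-\frac{\langle u\rangle}{1+u_i},\qquad \frac{E'a_i'}{Ea_i}=1-\langle g(u)\rangle .$$

As $u-g(u)=u\,g(u)$, the desired inequality $a_i'\ge a_i$ is equivalent to

$$u_i\langle g(u)\rangle\le\langle u\,g(u)\rangle .$$

Let $v_k=\max(u_k,0)$ if $u_i\ge0$, and $v_k=\min(u_k,0)$ otherwise. Because $0\le Q_k\le\nu_k$, the number $u_i$ lies between $0$ and $\langle v\rangle$. Therefore

$$u_i\langle g(u)\rangle\le u_i\langle g(v)\rangle\le\langle v\rangle\langle g(v)\rangle\le\langle v\,g(v)\rangle\le\langle u\,g(u)\rangle .$$

The third step is Chebyshev's sum inequality for the increasing function $g$. The last uses $u\,g(u)\ge0$. ∎

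### B. The Construction

Given $w\in[1,2]^p$, define

$$\kappa=\Big(\sum_i\mu_iw_i^2\Big)^{-1/2},\qquad \rho_i=\kappa w_i,\qquad c=\sum_i\mu_i\rho_i .$$

Let $\gamma\in(0,1)$ be the unique root of $\gamma^2(m_0+M\gamma/\kappa)=m_0$, and set

$$b_{ij}=\frac{(1+\rho_i)(1+\rho_j)}{1+c}-(1+\gamma)\rho_i .$$

All of these quantities are continuous in $w$.

**Lemma 6.** *Suppose that $w_i(1-\mu_ib_{ii})=1$ for all $i$, and $b_{ij}\ge0$ for all $i\ne j$. Then $P_{ij}=w_i\mu_jb_{ij}$, for $i\ne j$, is an active profile with $s_i=\gamma\kappa w_i^2$. In it all purities equal $\gamma/\kappa$, we have $\sigma=\gamma^2$, and $C$ is diagonal.*

*Proof.* The vectors $\alpha_i=\sqrt{\mu_i}$ and $\beta_i=\rho_i\alpha_i$ have unit length and inner product $c$. The product of reflections

$$O=\big(I-2\beta\beta^\top\big)\Big(I-\frac{(\alpha+\beta)(\alpha+\beta)^\top}{1+c}\Big)=I-\frac{(\alpha+\beta)(\alpha+\beta)^\top}{1+c}+2\beta\alpha^\top$$

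is orthogonal and maps $\alpha$ to $\beta$. Let $L=O\big(I-(1-\gamma)\alpha\alpha^\top\big)$. Then $L_{ij}=\delta_{ij}-\alpha_i\alpha_jb_{ij}$, and

$$L\alpha=\gamma\beta,\qquad L^\top\beta=\gamma\alpha,\qquad (L^\top L)^{-1}=I+(\gamma^{-2}-1)\alpha\alpha^\top .$$

Let $\Delta=\operatorname{diag}(\alpha)$ and $\Omega=\operatorname{diag}(w)$. The hypothesis on $w$ gives

$$I-P=\Omega\Delta^{-1}L\Delta .$$

Multiplying by the all-ones vector gives $s_i=\gamma w_i\rho_i=\gamma\kappa w_i^2>0$. Multiplying on the left by $\mathbf m^\top$ gives $\mathbf m^\top(I-P)=(\gamma/\kappa)\mathbf m^\top$. So every purity equals $\gamma/\kappa$, and by (2) and (3) so do every $q_i$ and $\theta$. The definition of $\gamma$ now gives $\sigma=\gamma^2$.

Finally, $D=\operatorname{diag}(e_k/T_k^2)=(\gamma^2\theta/M)\,\Omega^2\Delta^{-2}$. Hence

$$K=GDG^\top=\frac{\gamma^2\theta}{M}\,\Delta^{-1}(L^\top L)^{-1}\Delta^{-1}.$$

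Each off-diagonal entry equals $\theta(1-\sigma)/M=\theta^2/E$, so $C$ is diagonal. ∎

**Theorem 3 (Small pools).** *For every $M\in(0,1)$ there is $\bar\mu>0$ such that the recycling game has an active equilibrium for all pool sizes with total $M$ and $\mu\le\bar\mu$.*

*Proof.* Assume $\mu\le1/18$. On $[1,2]^p$ we have $1/2\le\rho_i\le2$ and $0<c\le1$, so

$$0\le\tfrac12(1+\rho_i)^2-2\rho_i\le b_{ii}\le9 .$$

The continuous map $w\mapsto\big(1/(1-\mu_ib_{ii})\big)_i$ thus sends $[1,2]^p$ into $[1,1/(1-9\mu)]^p\subseteq[1,2]^p$. By Brouwer's theorem it has a fixed point.

Let $\mu\to0$ with $M$ fixed. The following limits are uniform in the number of pools, their sizes, and the indices. At the fixed point, $w_i$, $\kappa$, $\rho_i$ and $c$ tend to 1. Hence $\gamma\to\theta_*$ and $b_{ij}\to1-\theta_*>0$, so Lemma 6 applies for small $\mu$. In the resulting profile $s_k\to\theta_*$, and

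$$\frac{P_{ki}E}{s_km_i}=\frac{w_kb_{ki}E}{Ms_k}\ \longrightarrow\ \frac{(1-\theta_*)(m_0+M\theta_*)}{M\theta_*}=\frac{1-\theta_*}{1-\theta_*^2}<1 .$$

So (13) holds for small $\mu$, and Lemma 5 applies. ∎

**Corollary 1 (Price of stability).** *For fixed $M\in(0,1)$, the price of stability tends to $1/E_*$ as $\mu\to0$, where $E_*=m_0+M\theta_*$. Moreover,*

$$m_0^{1/3}\le E_*\le m_0^{1/3}+m_0 .$$

*Proof.* Theorems 1–3 give the limit. We have $\theta_*^2E_*=m_0$ and $\theta_*\le E_*$, so $\theta_*\le m_0^{1/3}\le E_*$. Also $E_*\le\theta_*+m_0$. ∎

### C. The Worst Equilibria

An equilibrium that is not active can waste much more.

**Theorem 4 (Price of anarchy).** *For every $0<\varepsilon<M<1$ there are pools of total size $M$, each of size at most $\varepsilon$, with an equilibrium that wastes $M-\varepsilon$. Hence the supremum of the price of anarchy over pool sizes with total $M$ is $1/m_0$.*

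*Proof.* Take $n\ge2/\varepsilon^2$ pools of size $(M-\varepsilon)/n$, and a pool $p=n+1$ of size $\varepsilon$. Each pool $i<n$ forwards everything to pool $i+1$. Pool $n$ forwards half to pool 1 and half to pool $p$. Pool $p$ does not attack. Then $E=m_0+\varepsilon$.

We check that each pool minimizes the ratio $N/E$ of Lemma 1. For pool $p$ we have $N=m_0$ under every strategy, and $E$ is largest when $s_p=1$.

For a pool $i\le n$, a walk from any of the first $n$ pools visits $i$ with probability at least $1/2$. So $H\ge nm_i/2\ge m_i/\varepsilon^2$. Also $\varepsilon\le T^0_p\le T_p=M$, and therefore $N=m_0+\varepsilon T^0_p/M\le E$.

Suppose pool $i$ deviates to a strategy that keeps a fraction $s$ on its own tasks. Then $E'=E+m_is$ and $T'_p=M-sT_i'\le M-sH$. Using $1/T_p'\ge1/M+sH$,

$$N'=m_0+\varepsilon T^0_p/T_p'\ \ge\ N+\varepsilon^2Hs\ \ge\ N+m_is .$$

Since $N\le E$, this gives $N'/E'\ge N/E$. The profile is thus an equilibrium. The last claim follows because $E\ge m_0$ in every profile. ∎

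## VII. $p$ Identical Pools

### A. A Symmetric Equilibrium

For identical pools the construction is explicit and needs no bound on their size.

**Theorem 5.** *Let $p\ge2$ pools have size $M/p$, with $M<1$. Let $\gamma\in(0,1)$ and $\theta$ solve*

$$\theta=\frac{p\gamma}{p-1+\gamma},\qquad \gamma^2(m_0+M\theta)=m_0 .$$

*Then $P_{ij}=(1-\theta)/(p-1)$, for $i\ne j$, is an active equilibrium with yield $\theta$.*

*Proof.* The solution exists and is unique, since $\gamma^2(m_0+M\theta)$ increases from 0 to 1 with $\gamma$. Take $w_i=p/(p-1+\gamma)$. Then $\kappa=1/w_i$, $\rho_i=c=1$ and $b_{ij}=1-\gamma$. Lemma 6 applies and gives

$$P_{ij}=\frac{1-\gamma}{p-1+\gamma}=\frac{1-\theta}{p-1}.$$

Here $s_km_i=e_i=E(1-\gamma^2)/p$. Condition (13) becomes

$$(1-\gamma)\,\frac{p-1+\gamma^2}{p-1+\gamma}\le1-\gamma^2,$$

which holds because $\gamma^2\le\gamma$. ∎

### B. Miners That Return Home

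We now address Eyal's concern that a recycled miner may be sent against its own pool and mine honestly for it.

In the *game with returns*, a pool recognizes its own task when that task reaches one of its loyal miners through other pools, and it publishes the resulting blocks. A walk from $k$ stops at $k$ with probability $s_kG_{kk}$, so now

$$e_k=m_ks_kG_{kk}.$$

Each forwarding pool still collects its pay through its own account, as in the attack algorithm of [3]. Revenue is given by (1), so (3), (10) and Lemma 1 remain valid.

**Theorem 6.** *Let $p\ge2$ pools have size $m=M/p$, with $M<1$. The game with returns has a symmetric equilibrium whose yield is the root $\theta\in(1/p,1)$ of*

$$(\theta-1/p)(m_0+M\theta)=m_0(1-1/p). \tag{14}$$

*In particular $\theta\le1/p+\sqrt{m_0}$. As $p\to\infty$, the yield tends to a limit smaller than $\theta_*$.*

*Proof.* Let $b=(1-\theta)/(p-1)$, so that $0<b<1/p$. Set $P_{ij}=b/(1-b)$ for $i\ne j$. Then every pool has

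$$s=\frac{1-pb}{1-b}>0,\qquad G_{ik}=(1-b)\delta_{ik}+\frac bs,\qquad T_k=\frac ms .$$

Hence $sG_{kk}=\theta$, so the yield is $\theta$ and $q_i=\theta$ by symmetry. Equation (14) is equivalent to $b=(1-\sigma)/p=mr_i$. Therefore $Z_{ik}=b/m=r_i$ for all $k\ne i$.

*The profile is stationary.* Differentiating with respect to $P_{ij}$ gives

$$E\,\partial r_i=\sum_ke_k\,\partial Z_{ik}+\sum_k(Z_{ik}-r_i)\,\partial e_k .$$

By (10), the first sum is $T_ia_i\sum_{k\ne i}e_kZ_{jk}=a_i(T_i\theta-e_iG_{ji})$. The second is $a_i\,\partial e_i=a_i(e_iG_{ji}-mG_{ii})$. They cancel because $T_i\theta=mG_{ii}$.

*Stationarity suffices.* Describe the strategy of pool $i$ by $y_j=G_{ii}P_{ij}$ for $j\neq i$. In the notation of Lemma 1, for $k\ne i$,

$$G_{ii}=1+\sum_{j\ne i}y_jh_j,\qquad G_{ik}=\sum_{j\ne i}y_jG^0_{jk},\qquad G_{kk}=G^0_{kk}+h_kG_{ik}.$$

Also $e_i=m\big(G_{ii}-\sum_jy_j\big)$. So the row $P_{ij}=y_j/G_{ii}$ is a smooth function of $y$, and $E$ is affine in $y$. The numerator in (5) is

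$$N=m_0+\sum_{k\ne i}ms\,T^0_k\,\frac{G^0_{kk}+h_kG_{ik}}{T^0_k+HG_{ik}} .$$

Each fraction is convex in $G_{ik}\ge0$ provided that $h_kT^0_k\le G^0_{kk}H$. To see this inequality, note that $T^0_k/G^0_{kk}$ is the power whose walk reaches $k$ without having visited $i$. A fraction $h_k$ of that power later visits $i$, and the total power that visits $i$ is $H$.

Hence $N$ is convex in $y$. Let $\lambda$ be the value of $N/E$ at our profile. The convex function $N-\lambda E$ has zero value and zero gradient there, so it is nonnegative for every strategy. By Lemma 1, no deviation is profitable.

*The bounds.* Since $m_0+M\theta\ge\theta$, equation (14) gives $(\theta-1/p)^2\le m_0$. As $p\to\infty$ it becomes $\theta(m_0+M\theta)=m_0$, whose positive root is smaller than $\theta_*$. ∎

### C. Numerical Values

The table gives the percentage of all mining power wasted at the three symmetric equilibria when $M=0.9$.

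| Number of pools | 3 | 10 | 100 | limit |
|---|---|---|---|---|
| Verified miners [3] | 24.4 | 7.9 | 0.8 | 0 |
| Recycling (Theorem 5) | 43.2 | 48.1 | 49.7 | 49.8 |
| Recycling with returns (Theorem 6) | 48.4 | 60.5 | 64.2 | 64.6 |

The loss does not rely on long forwarding chains. In an active equilibrium of the recycling game, a walk makes $\sum_iT_i/M=1/\theta$ visits on average, counting its start. For $M=0.9$ this is below 2.25.

## VIII. Discussion

### A. Small Pools and System Health

With verified miners, dividing the pooled power among many equal pools nearly eliminates the waste at the symmetric equilibrium. With recycling, no division into small pools achieves this at any pure equilibrium.

The loss benefits the miners outside the open pools. By Theorem 1, their share of the published blocks is at least $\theta_*^2-o(1)$ as $\mu\to0$. We have $\theta_*^2>1/2$ exactly when $m_0>\sqrt2-1\approx0.414$. A closed pool above that size, facing only sufficiently small open pools, would produce most of the blocks at every equilibrium without attacking anyone.

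### B. Limitations

We keep the fixed loyalties, zero fees and instantaneous messages of the original model. We also keep its rule that infiltration always means withholding. If pools may mine honestly for one another, or refuse to pay for work they recognize as recycled, the game is different and our results should not be assumed to carry over.

Within our model, we have not treated mixed equilibria. Theorem 1 covers all pool sizes, but our general existence results cover only identical pools and sufficiently small pools. For the game with returns we constructed one equilibrium for identical pools. A lower bound for all equilibria of that game remains open.

## IX. Related Work

### A. Block Withholding among Pools

Rosenfeld [2] described block withholding as sabotage. Courtois and Bahack [6] and Luu et al. [7] showed that it can be profitable.

The pool game, equation (1), and the notion of recycling are due to Eyal [3]. An expression equivalent to our $e_i=m_is_i$ appears, commented out and without analysis, in the arXiv source of that paper. We know of no earlier equilibrium analysis of recycling.

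In Eyal's two-pool game a sufficiently large pool gains at equilibrium. Kwon et al. [8] show that the larger pool can also escape the dilemma under fork-after-withholding attacks. Theorem 1 shows that size offers no such escape in the recycling game.

### B. Efficiency and Loyalty

The closest results are the two-pool price of anarchy bounds of Alkalay-Houlihan and Shah [4] and of Wang and Chen [5]. The latter also let a fixed fraction of the infiltrators submit blocks to the victim, and the bound of 2 persists. In their model each pool still draws its infiltrators from its own power. Our results therefore do not refute their conjecture for many pools. They show that no constant bound, even on the price of stability, survives recycling.

Kwon et al. [9] study retaliation in the repeated game and discuss how much loyal power it requires. Chen et al. [10] make honesty an equilibrium by paying a bonus to the finder of a block, and list the loyalty assumption as a direction for further work.

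### C. Random Walks

Lemma 1 uses the fact that a node cannot change the probability of being reached by altering its own outgoing links. This idea appears in work on PageRank by Avrachenkov and Litvak [11], and on reputation systems by Hopcroft and Sheldon [12].

## X. Conclusion

The known limits on the cost of the miner's dilemma rely on pools knowing which of their miners are loyal. When pools attack with a random sample of their members instead, every pure equilibrium pays all pools the same reduced rate.

As the pools become small, the fraction of their power that remains productive at the best pure equilibrium tends to the root of $\theta^2(1-M+M\theta)=1-M$, whatever their relative sizes. At the worst equilibria it can be arbitrarily close to zero.
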